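# Logistic classifier: sharp thresholds for uniform consistency of maximum likelihood in finite-dimensional linear spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that $X$ takes values in a $k$-dimensional linear space and that $\mathsf P(Y=1\mid X=x)=\phi(\theta x)$, with a known link $\phi$. We show that the maximum-likelihood estimator of this function is $L^1$-consistent uniformly in $\theta$ and in the distribution of $X$, on which nothing is assumed. For fixed $k$, we find the critical value of $c$ above which its error is smaller than $\sqrt{c\log n/n}$ with probability tending to one uniformly. This value is $\frac14\lfloor (k-1)/2\rfloor$ for the logistic link. Over all links it is $\frac12\lfloor k/2\rfloor$, and one explicit link attains it. For the logistic link and $n\ge k\ge3$, the worst-case expected error has order $\sqrt{k\log(en/k)/n}$, so maximum likelihood is not minimax optimal.**

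***Index Terms*—Uniform consistency, logistic classifier, maximum likelihood, shallow cuttings.**

## I. Introduction

Let $E$ be a linear space of dimension $k\ge1$, with dual $E'$. A *link* is an increasing homeomorphism $\phi\colon[-\infty,\infty]\to[0,1]$. The logistic link is $\sigma(t)=1/(1+e^{-t})$. Put $p_\theta(x)=\phi(\theta x)$ and $P(E)=\{p_\theta\mid\theta\in E'\}$, and let $\bar P(E)$ be the set of pointwise limits of sequences in $P(E)$.

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, where $X$ has distribution $\mu$ and $\mathsf P(Y=1\mid X=x)=p_0(x)$ with $p_0\in\bar P(E)$. The likelihood is
$$L(p)=\prod_{i=1}^n p(X_i)^{Y_i}(1-p(X_i))^{1-Y_i}.$$
It attains its maximum on $\bar P(E)$ by [8, Lemma 1]. Throughout, $\hat p$ is any measurable choice of a maximizer. Classifiers are obtained by thresholding $\hat p$, and its error is measured by
$$d(p_0,\hat p)=\int_E|p_0-\hat p|\,d\mu .$$

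Kazakeviciute and Olivo [8] proved that $\sup_{p_0}\mathsf P\{d(p_0,\hat p)\ge\epsilon\}\to0$ for every $\epsilon>0$. In their theorem $\mu$ is fixed and satisfies the following condition: every $p\in\bar P(E)$ has a set of full measure on which it agrees with all $p'\in\bar P(E)$ such that $d(p,p')=0$. They gave no rate, and asked whether the condition can be dropped.

Later work gives distribution-free rates, with logarithmic factors, for other estimators: $\rho$-estimators [3] and aggregated estimators [4]. The closest result is that of Chardon, Pathak and Zhivotovskiy [5]. For the logistic link and $n\ge k\ge3$, they showed that the worst-case log-likelihood ratio has order $k\log(en/k)$. They do not study the estimation error. Their upper bound yields one for $d(p_0,\hat p)$ through Pinsker's inequality. Their lower bound does not, because a large likelihood ratio can come from a few observations that contribute almost nothing to $d$.

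We remove the condition on $\mu$ and determine how fast $\epsilon$ may decrease, including the constant. Write
$$\epsilon_n(c)=\sqrt{c\log n/n},$$
and define a link $\phi_*$ by
$$\phi_*(-t)=1-\phi_*(t)=\frac1{2+\log(1+\log(1+t))},\qquad t\ge0 .$$

**Theorem 1.** *(a) There is an absolute constant $C$ such that, for all $\phi$, $\mu$, $p_0$, $n\ge k$ and $t\ge0$,*
$$\mathsf P\Big\{d(p_0,\hat p)\ge C\sqrt{\frac{k\log(en/k)+t}{n}}\Big\}\le e^{-t}.$$

*(b) If $k$ is fixed and $c>\frac12\lfloor k/2\rfloor$, then*
$$\sup_{\phi,\mu,p_0}\mathsf P\{d(p_0,\hat p)\ge\epsilon_n(c)\}\xrightarrow[n\to\infty]{}0 .$$

*(c) If $\phi=\phi_*$ and $0<c<\frac12\lfloor k/2\rfloor$, there is a discrete distribution $\mu$, not depending on $n$, such that*
$$\limsup_{n\to\infty}\sup_{p_0\in P(E)}\mathsf P\{d(p_0,\hat p)\ge\epsilon_n(c)\}\ge e^{-\lfloor k/2\rfloor}.$$

**Theorem 2.** *Let $\phi=\sigma$ and $r=\lfloor(k-1)/2\rfloor$.*

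*(a) If $k$ is fixed and $c>r/4$, then*
$$\sup_{\mu,p_0}\mathsf P\{d(p_0,\hat p)\ge\epsilon_n(c)\}\xrightarrow[n\to\infty]{}0 .$$

*(b) If $0<c<r/4$, there is a discrete distribution $\mu$, not depending on $n$, such that*
$$\limsup_{n\to\infty}\sup_{p_0\in P(E)}\mathsf P\{d(p_0,\hat p)\ge\epsilon_n(c)\}\ge e^{-r}.$$

*(c) There is an absolute constant $C$ such that, for all $n\ge k\ge3$,*
$$\frac1C\sqrt{\frac{k\log(en/k)}n}\le\sup_{\mu,p_0}\mathsf E\,d(p_0,\hat p)\le C\sqrt{\frac{k\log(en/k)}n}.$$

Theorem 1(a) answers the question of [8]. It uses only standard methods, and for the logistic link it can also be deduced from [5]. The contribution of this paper lies in the two thresholds and the lower bounds. Discrete distributions satisfy the condition of [8], so the lower bounds apply within the setting of that paper.

Section II collects facts about half-spaces, and Section III studies the likelihood on a fixed design. The upper bounds are proved in Sections IV and V, and the lower bounds in Section VI. In Section VII we compare $\hat p$ with another estimator. The letter $C$ denotes absolute constants, and subscripts indicate what else a constant may depend on.

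## II. Properties of half-spaces

If a family $\mathcal A$ of subsets of $\{1,\dots,n\}$ has VC dimension at most $V\ge1$, and $\xi_i$ are independent random signs, then for all real $b_i$
$$\mathsf E\max_{I\in\mathcal A}\Big|\sum_{i\in I}\xi_ib_i\Big|\le C\Big(V\sum_ib_i^2\Big)^{1/2}.\tag{1}$$
This follows from [11, Theorem 2.6.4 and Corollary 2.2.8]. For fixed $x_i\in E$ and $c_i\in\mathbb R$, the sets $\{i\mid\theta x_i>c_i\}$, $\theta\in E'$, have VC dimension at most $k+1$. The same is true with $\ge$ or $<$ in place of $>$. The next two lemmas are standard consequences.

**Lemma 1.** *Let $\zeta_i$ be independent and centred, $s^2=\sum_i\mathsf E\zeta_i^2$, and $Z=\max_{I\in\mathcal A}|\sum_{i\in I}\zeta_i|$. Then $\mathsf EZ\le Cs\sqrt V$. If all $|\zeta_i|\le2$, then $\mathsf Ee^{\lambda Z}\le\exp(V+C_\lambda s^2)$ for $\lambda>0$.*

*Proof:* The first claim follows from symmetrization and (1). Put $Q=\sum\zeta_i^2$. Symmetrization, (1) and the bounded differences inequality for the signs give
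$$\mathsf Ee^{\lambda Z}\le\mathsf E\exp\big(C\lambda\sqrt{VQ}+2\lambda^2Q\big)\le e^V\,\mathsf Ee^{C\lambda^2Q}.$$
Finally, $\mathsf Ee^{b\zeta_i^2}\le1+e^{4b}\mathsf E\zeta_i^2$ for $b>0$. ■

Let $d_n(p,p')=n^{-1}\sum_i|p(X_i)-p'(X_i)|$.

**Lemma 2.** *With probability at least $1-e^{-t}$,*
$$\sup_{p\in\bar P(E)}|d(p_0,p)-d_n(p_0,p)|\le C\sqrt{(k+t)/n}.$$

*Proof:* By dominated convergence, it is enough to take $p=p_\theta$ with $\theta$ in a countable dense set. The function $|p_\theta-p_0|$ is the integral over $u\in(0,1)$ of the indicator of $\{p_\theta>u\}\triangle\{p_0>u\}$. For each $u$, these sets have VC dimension at most $k+1$. By symmetrization and (1), the supremum has expectation at most $C\sqrt{k/n}$. The bounded differences inequality completes the proof. ■

The exponents in our theorems come from Matoušek's shallow cutting lemma [9]. It concerns $N$ hyperplanes in general position in $\mathbb R^D$ and a parameter $1\le s\le N$. The points lying above at most $l$ hyperplanes can be covered by at most
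$$C_D\,s^{\lfloor D/2\rfloor}(1+ls/N)^{\lceil D/2\rceil}\tag{2}$$
possibly unbounded simplices, the interior of each being crossed by at most $N/s$ hyperplanes. We use the dual form.

**Lemma 3.** *Let $a_1,\dots,a_N\in\mathbb R^D$, not necessarily distinct. Let $\mathcal F$ consist of the sets $\{j\mid f(a_j)>0\}$, with $f$ affine, that have at most $l$ elements. Then $\mathcal F$ can be divided into classes, their number bounded as in (2), so that in each class at most $N/s$ indices belong to some but not all members. In particular, $|\mathcal F|\le C_{D,l}N^{\lfloor D/2\rfloor}$.*

*Proof:* The cases $D\le1$ are immediate. Otherwise, realize each member of $\mathcal F$ by a non-vertical hyperplane that avoids all $a_j$. Small perturbations preserve these finitely many realizations, so we may assume general position.

Treat lower and upper half-spaces separately. Point-hyperplane duality turns the members of $\mathcal F$ into points lying above at most $l$ hyperplanes. After a further perturbation, these points lie in the interiors of the simplices. Group them by simplex. A hyperplane separating two points of a group crosses the interior of their simplex, which proves the first claim. For the second, take $s=N$. ■

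The last bound is due to Clarkson and Shor [6], whose sampling argument we use next.

**Lemma 4.** *Let $a_i\in\mathbb R^D$ be finitely many points, with independent labels $Y_i$ such that $\mathsf P(Y_i=1)=q_i$ and $\sum q_i\le W$. Let $0<\epsilon\le W$ and $b=\lfloor D/2\rfloor$. Call a set $\{i\mid f(a_i)\ge0\}$, with $f$ affine, light if the sum of its $q_i$ is at most $\epsilon$. The probability that some light set contains more than $b$ labels equal to 1 is at most $C_D\epsilon W^b$.*

*Proof:* We may discard the indices with $q_i>\epsilon$. The probability is at most $\sum_J\prod_{i\in J}q_i$, where $J$ runs over the $(b+1)$-element subsets of light sets.

Form a random set $R$ by including each $i$ independently with probability $q_i/(2\epsilon)$. If $J$ lies in a light set $I$, then
$$\mathsf P\{R\cap I=J\}\ge\tfrac12\prod_{i\in J}\frac{q_i}{2\epsilon}.$$
By Lemma 3, half-spaces cut at most $C_D|R|^b$ sets of size $b+1$ from $R$. Hence
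$$\sum_J\prod_{i\in J}q_i\le C_D\epsilon^{b+1}\mathsf E|R|^b\le C_D\epsilon^{b+1}(W/\epsilon)^b.\qquad■$$

## III. Properties of the likelihood

In Sections III–V we condition on $X_i=x_i$. All bounds will be uniform in $x_1,\dots,x_n$.

We shall bound the probability that some maximizer satisfies $d_n(p_0,\hat p)>\Delta$. It is enough to do this for $p_0=p_{\theta_0}\in P(E)$. Indeed, there are finitely many label vectors, their probabilities are continuous in $(p_0(x_i))_i$, and the inequality is strict. Moreover, if such a maximizer exists, then some $\theta\in E'$ satisfies
$$L(p_\theta)\ge L(p_0)/2,\qquad d_n(p_0,p_\theta)>\Delta.\tag{3}$$

Write $q_i=p_0(x_i)$, $p_i=p_\theta(x_i)$, $A(p)=\arcsin\sqrt p$ and
$$H(\theta)=\sum_i\big(A(p_i)-A(q_i)\big)^2 .$$
For $p,q\in[0,1]$, each of $|p-q|$, $|\sqrt p-\sqrt q|$ and $|\sqrt{1-p}-\sqrt{1-q}|$ is at most $|A(p)-A(q)|$. Also $(A(p)-A(q))^2\le3|p-q|$. For a vector $m\in(0,1)^n$, we define $L(m)$ and $H(m)$ by substituting $m_i$ for $p_i$, and we write $\mathsf P_m$ for the corresponding law of the labels.

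The first lemma is a bracketing argument of the kind used by Wong and Shen [12].

**Lemma 5.** *Let $n\ge k$. With probability at least $1-e^{-t}$, every $\theta$ with $L(p_\theta)\ge L(p_0)/2$ satisfies $H(\theta)\le C(k\log(en/k)+t)$.*

*Proof:* Put $J=\lceil n/k\rceil$, $j_i=\lfloor Jp_i\rfloor$ and $m_i=(j_i+1)/(J+1)$. The vector $m$ is determined by fewer than $nJ$ inequalities of the form $\theta x_i\ge\phi^{-1}(j/J)$. By Sauer's lemma, it takes at most $\exp(Ck\log(en/k))$ values.

We have $p_i\le(1+1/J)m_i$, $1-p_i\le(1+1/J)(1-m_i)$ and $|p_i-m_i|\le1/J$. Therefore $L(p_\theta)\le e^kL(m)$ and $H(\theta)\le2H(m)+6k$. For a fixed $m$, Markov's inequality applied to $\sqrt{L(m)/L(p_0)}$ gives
$$\mathsf P\{L(m)\ge e^{-k}L(p_0)/2\}\le\sqrt{2e^k}\prod_i\cos\big(A(m_i)-A(q_i)\big)\le\sqrt{2e^k}\,e^{-H(m)/2}.$$
A union bound finishes the proof. ■

For fixed $k$ and large $n$, apply Lemma 5 with $t=\log n$. We obtain $K=C_k\log n$ such that, with probability at least $1-1/n$, every $\theta$ with $L(p_\theta)\ge L(p_0)/2$ lies in the non-random set
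$$\Theta=\{\theta\mid H(\theta)\le K\}.$$

Call a nonempty set $B\subset E'$ *narrow* if $l_i=\inf_Bp_i$ and $u_i=\sup_Bp_i$ satisfy $\sum_i(A(u_i)-A(l_i))^2\le6$. Its *centre* is the vector $m$ with $m_i=(l_i+u_i)/2$.

**Lemma 6.** *The set $\Theta$ is a union of at most $C_kn^{\lfloor k/2\rfloor}(\log n)^k$ narrow sets.*

*Proof:* Let $\delta_i=A(p_i)-A(q_i)$ and $S_i=\delta_i|\delta_i|$. Then $S_i$ is an increasing continuous function of the real variable $\theta x_i$. Its range is an open interval that contains 0 and has length less than 3.

For each nonzero integer $j$ with $j/n$ in this range, let $t_{ij}$ be the value of the variable at which $S_i=j/n$, and put
$$a_{ij}=x_i/(t_{ij}-\theta_0x_i).$$
Add zero vectors to obtain $N=3n^2$ points in all. The inequality $(\theta-\theta_0)a_{ij}>1$ holds exactly when $j/n$ lies strictly between $0$ and $S_i$. For $\theta\in\Theta$, it therefore holds for at most $nH(\theta)\le nK$ pairs $(i,j)$.

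Lemma 3 with $l=nK$ and $s=3n$ divides $\Theta$ into the required number of classes. In each class the inequality is undecided for at most $n$ pairs. If $n_i$ of these have first index $i$, then the oscillation of $S_i$ over the class is at most $(n_i+2)/n$. Since $(\delta-\delta')^2\le2\big|\delta|\delta|-\delta'|\delta'|\big|$, we get
$$\sum_i(A(u_i)-A(l_i))^2\le2\sum_i(n_i+2)/n\le6.\qquad■$$

The next lemma bounds a restricted form of Shtarkov's sum [10]. Here $L_y$ is the likelihood for the label vector $y$.

**Lemma 7.** *Let $B$ be narrow with centre $m$, and let $0<\gamma<1$. For every $G\subset\{0,1\}^n$,*
$$\sum_{y\in G}\sup_{\theta\in B}L_y(p_\theta)\le C_{k,\gamma}\,\mathsf P_m(G)^{1-\gamma}.$$

*Proof:* Put $w_i=u_i-l_i$ and $\zeta_i=w_i(Y_i-m_i)/(m_i(1-m_i))$. Under $\mathsf P_m$ the $\zeta_i$ are independent and centred, and $|\zeta_i|\le2$. Factoring $w_i$ as a difference of squares gives
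$$w_i^2\le4\min(m_i,1-m_i)\,(A(u_i)-A(l_i))^2 .$$
Hence $\sum\mathsf E_m\zeta_i^2\le48$. From $\log x\le x-1$ we obtain, for $\theta\in B$,
$$\log\frac{L(p_\theta)}{L(m)}\le\sum_i\frac{(p_i-m_i)(Y_i-m_i)}{m_i(1-m_i)}=\int_0^1\sum_i\zeta_i\Big(1_{\{p_i>l_i+sw_i\}}-\frac12\Big)ds .$$
For fixed $s$, the sets $\{i\mid p_i>l_i+sw_i\}$, together with the full index set, have VC dimension at most $k+2$. Let $Z$ be the supremum of the left side over $B$. Jensen's inequality and Lemma 1 give $\mathsf E_me^{Z/\gamma}\le C_{k,\gamma}$. The sum in the statement equals $\mathsf E_m1_Ge^Z$, so Hölder's inequality proves the claim. ■

## IV. Uniform consistency with an arbitrary link

*Proof of Theorem 1(a):* By the Cauchy–Schwarz inequality, $n\,d_n(p_0,p_\theta)^2\le H(\theta)$. Combine (3) with Lemmas 5 and 2, both applied with $t+1$ in place of $t$. ■

*Proof of Theorem 1(b):* Fix $c'$ with $\frac12\lfloor k/2\rfloor<c'<c$, and put $\Delta=\epsilon_n(c')$. By Lemma 2 with $t=\sqrt{\log n}$, it suffices to show that the probability that (3) holds for some $\theta$ tends to zero uniformly.

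Let $G$ be the set of label vectors $y$ with
$$\sup_{\vartheta\in E'}\Big|\sum_i\operatorname{sign}(\vartheta x_i)(y_i-q_i)\Big|\le\sqrt n(\log n)^{1/4}.$$
By Lemma 1, $\mathsf P(G^c)\le C_k(\log n)^{-1/4}$.

Let $B$ be a set from Lemma 6 that contains some $\theta$ with $d_n(p_0,p_\theta)>\Delta$, and let $m$ be its centre. Put $s_i=\operatorname{sign}((\theta-\theta_0)x_i)$. Since $\phi$ is increasing, $\sum s_i(p_i-q_i)>n\Delta$. Since $B$ is narrow, $\sum|p_i-m_i|\le2\sqrt n$. Thus every $y\in G$ satisfies
$$\sum_is_i(y_i-m_i)\le-n\Delta+2\sqrt n+\sqrt n(\log n)^{1/4}.$$
Hoeffding's inequality gives $\mathsf P_m(G)\le n^{-2c'+o(1)}$.

If (3) holds with $\theta\in B$, the observed label vector has probability $L_y(p_0)\le2\sup_BL_y(p_\theta)$. By Lemmas 5–7, the probability of (3) is therefore at most
$$\frac1n+\mathsf P(G^c)+C_{k,\gamma}\,n^{\lfloor k/2\rfloor}(\log n)^k\,n^{-2c'(1-\gamma)+o(1)}.$$
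This tends to zero when $\gamma$ is small enough. ■

## V. Uniform consistency with the logistic link

In this section $\phi=\sigma$, $k$ is fixed and $r=\lfloor(k-1)/2\rfloor$. Replacing $(x_i,Y_i)$ by $(-x_i,1-Y_i)$ changes none of $L$, $H$ and $d_n$. We may therefore assume that
$$u_i:=-\theta_0x_i\ge0,\qquad\text{so that}\qquad q_i\le\min(1/2,e^{-u_i}).$$
Put $v_i=(\theta-\theta_0)x_i$, so that $p_i=\sigma(v_i-u_i)$, and put $h_i=\min(u_i,v_i)$.

**Lemma 8.** *For every maximizer $\hat p$, the vector $(\hat p(x_i))_i$ is a limit of vectors $(p_\theta(x_i))_i$ for which $L(p_\theta)\ge L(p_0)$ and*
$$\sum_iv_i(Y_i-p_i)\ge0.\tag{4}$$

*Proof:* Let $\theta_j$ maximize $\log L(p_\theta)-\|\theta-\theta_0\|^2/j$, for a Euclidean norm. Then $L(p_{\theta_j})\ge L(p_0)$ and $L(p_{\theta_j})\to L(\hat p)$. Differentiating in the direction $\theta_j-\theta_0$ gives (4).

Choose $\theta_j'$ with $p_{\theta_j'}\to\hat p$ pointwise. For the logistic link,
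$$L(p_{(\theta_j+\theta'_j)/2})=\frac{\sqrt{L(p_{\theta_j})L(p_{\theta'_j})}}{\prod_i\cos\big(A(p_{\theta_j}(x_i))-A(p_{\theta'_j}(x_i))\big)}.$$
The left side is at most $L(\hat p)$, so the denominator tends to 1. Hence $p_{\theta_j}(x_i)\to\hat p(x_i)$ for all $i$. ■

We need three elementary estimates.

- If $|v_i|\ge1$, then $p_i/q_i\ge2e/(1+e)$ or $p_i/q_i\le2/(1+e)$. In both cases $(\sqrt{p_i}-\sqrt{q_i})^2\ge q_i/25$.
- If $h_i\ge T\ge\log8$, then $p_i\ge e^Tq_i/2\ge4q_i$. Hence $(\sqrt{p_i}-\sqrt{q_i})^2\ge e^Tq_i/8$.
- The derivative of $A\circ\sigma$ is $\frac12\sqrt{\sigma'}$, and $\sigma'(t+s)\ge e^{-|s|}\sigma'(t)$.

They imply that, for all $\theta\in\Theta$ and $T\ge\log 8$,
$$\sum_{|v_i|\ge1}q_i\le25K,\qquad\sum_{h_i\ge T}q_i\le8Ke^{-T},\qquad\sum_{|v_i|\le k}v_i^2q_i(1-q_i)\le4e^kK.\tag{5}$$

The next proof repeatedly removes a barycentric spanner [2], in the spirit of the peeling in [1].

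**Lemma 9.** *There is a non-random set $S$ of indices with $\sum_{i\in S}q_i\le W:=k(25K+1)$, such that $|v_i|\le k$ for all $i\notin S$ and all $\theta\in\Theta$.*

*Proof:* Give index $i$ the initial weight $q_i$, and repeat the following step. Among the vectors $x_i$ of positive weight, choose a basis of their span that has maximal volume. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ in this basis. Subtract the smallest weight in the basis from the weight of each basis element, and call this amount the size of the step.

Each step exhausts an index. Stop when the sum of the sizes exceeds $25K$, or when no nonzero vector of positive weight remains. Let $S$ be the set of exhausted indices. The total weight removed is at most $W$.

If no nonzero vector remains, then $v_i=0$ outside $S$. Otherwise, fix $\theta\in\Theta$. If every chosen basis contained an index with $|v_i|\ge1$, the first inequality in (5) would fail. So some basis has $|v_i|<1$ for all its elements. Every $i\notin S$ had positive weight at that step, and hence $|v_i|\le k$. ■

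Below, $o_P$ and $O_P$ are uniform in the design and in $\theta_0$.

**Lemma 10.** $\displaystyle\sup_{\theta\in\Theta}\sum_{i\in S}v_i(Y_i-p_i)\le r\log n+o_P(\log n)$.

*Proof:* Put $T=(\log n)^{1/3}$ and $B=2T+2$. Let $g_i$ be $v_i$ truncated to $[-B,B]$.

*Step 1.* We claim that
$$v_i(Y_i-p_i)\le g_i(Y_i-q_i)+Y_i1_{\{h_i\ge T\}}(h_i+1).\tag{6}$$
There are four cases.

- If $|v_i|\le B$, use $v_i(p_i-q_i)\ge0$.
- If $v_i<-B$ and $Y_i=1$, or if $v_i>B$ and $Y_i=0$, then $|Y_i-p_i|\ge|Y_i-q_i|$. The left side is then at most $-B|Y_i-q_i|=g_i(Y_i-q_i)$.
- If $v_i<-B$ and $Y_i=0$, the left side is at most $2q_i|v_i|e^{-|v_i|}\le Bq_i$.
- If $v_i>B$ and $Y_i=1$, the left side equals $v_i\sigma(u_i-v_i)\le h_i+1$. This proves (6) when $h_i\ge T$. When $h_i<T$, use $h_i+1\le B(1-q_i)$.

*Step 2.* We have $g_i=\int_0^B(1_{\{v_i>t\}}-1_{\{v_i<-t\}})\,dt$. Lemma 1 gives
$$\mathsf E\sup_\theta\Big|\sum_{i\in S}g_i(Y_i-q_i)\Big|\le CB\sqrt{kW}=O\big((\log n)^{5/6}\big).$$

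*Step 3.* Put $U=\log n+\log\log n$, $\delta=(\log n)^{-1/4}$ and $\epsilon=8Ke^{-T}$. Note that $\epsilon W^k\to0$. With probability tending to one, the following three statements hold for all $\theta\in\Theta$.

(i) *Every $i$ with $Y_i=1$ has $u_i\le U$.* The probability of failure is at most $ne^{-U}=1/\log n$.

(ii) *At most $k$ indices $i\in S$ have $Y_i=1$ and $h_i\ge T$.* Apply Lemma 4 to the points $x_i$ with $i\in S$ and $u_i\ge T$. The set $\{v_i\ge T\}$ is light by (5).

(iii) *At most $r$ indices $i\in S$ have $Y_i=1$ and $h_i\ge\delta\log n$.* Apply Lemma 4 to the points $a_i=x_i/u_i$ with $i\in S$ and $\delta\log n\le u_i\le2\log n$. They lie in the affine hyperplane $\{\theta_0x=-1\}$, which has dimension $k-1$. By (i), the set $\{(\theta-\theta_0)a_i\ge\delta/2\}$ contains all the indices in question. On this set $h_i\ge\frac12\delta^2\log n\ge T$ for large $n$, so it is light by (5).

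When (i)–(iii) hold, the last terms of (6), summed over $S$, give at most
$$r(U+1)+k(\delta\log n+1)=r\log n+o(\log n).\qquad■$$

*Proof of Theorem 2(a):* The vectors $(v_i\sqrt{q_i(1-q_i)})_{i\notin S}$ lie in a fixed subspace of dimension at most $k$. Let $\chi$ be the norm of the projection onto this subspace of the vector $((Y_i-q_i)/\sqrt{q_i(1-q_i)})_{i\notin S}$. Then $\mathsf E\chi^2\le k$. By Lemma 9 and (5),
$$\sup_{\theta\in\Theta}\sum_{i\notin S}v_i(Y_i-q_i)\le\chi\sqrt{4e^kK}=O_P(\sqrt{\log n}).$$

Since $\sigma'\le1/4$, we have $v_i(p_i-q_i)\ge4(p_i-q_i)^2$. Hence, by Lemma 10, every $\theta\in\Theta$ satisfying (4) has
$$4\sum_{i\notin S}(p_i-q_i)^2\le\sum_{i\notin S}v_i(Y_i-q_i)+\sum_{i\in S}v_i(Y_i-p_i)\le r\log n+o_P(\log n).$$
On $S$ we use $p_i\le2q_i+2(\sqrt{p_i}-\sqrt{q_i})^2$, which gives $\sum_{i\in S}|p_i-q_i|\le3W+2K$. By the Cauchy–Schwarz inequality,
$$d_n(p_0,p_\theta)\le\sqrt{\frac{(r+o_P(1))\log n}{4n}}+\frac{3W+2K}n .$$
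By Lemmas 5 and 8, with probability tending to one the same bound holds for all maximizers. Lemma 2 with $t=\sqrt{\log n}$ replaces $d_n$ by $d$. ■

## VI. Lower bounds

As in the lower bound of [5], we gain likelihood by isolating a few rare labels. The new element is that this gain is available only if the estimate also moves at a point $z$ carrying most of the mass.

We treat two cases together.

- **Case 1:** $\phi=\sigma$, $r\ge1$, $E$ has basis $z,w_1,\dots,w_{2r}$, and $c_*=r/4$.
- **Case 2:** $\phi=\phi_*$, $r=1$, $E$ has basis $z,w_1$, and $c_*=1/2$.

In both cases $\phi(0)=1/2$ and $\phi'(0)=1/4$. Call a distribution $\nu$ *admissible* if it has finite support in the cone generated by the basis, every basis vector is an atom, and $z$ is its only atom on the line $\mathbb Rz$.

**Lemma 11.** *Let $\nu$ be admissible, $\omega=\nu\{z\}$ and $0<c<\omega c_*$. For large $n$ there are $p_0\in P(E)$ and an admissible $\mu_n$, within total variation distance $r/\log n$ of $\nu$, with the following property. Uniformly over sample sizes $n'$ with $|n'-n|\le n^{2/3}$, with probability at least $e^{-r}-o(1)$ every maximizer satisfies*
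$$\mu_n\{z\}\,|\hat p(z)-p_0(z)|\ge\epsilon_n(c).$$

*Proof:* Fix a small $\epsilon>0$. Put $m=n/\log n$, $\Lambda=\log m$ and $N=n^3$. Choose $M$ so large that $p_\theta\le n^{-2}$ at all atoms of $\nu$ other than $z$, whenever $\theta z\le0$ and all $\theta w_l\le-M$.

*Step 1: the construction.* We define $\eta>0$, points $x_{b,i}$ with $1\le b\le r$ and $1\le i\le N$, and a functional $\theta^j$ for each $j=(j_1,\dots,j_r)\in\{1,\dots,N\}^r$. In both cases $p_0=p_{\theta_0}$, where
$$\theta_0z=-4\eta,\qquad\theta_0w_l=-M\ \text{ for all }l.$$

In Case 1, define $\eta$ by $2\omega n\eta^2=r\Lambda/2$. Take $s=1/(2Mn^{N+1})$ and set
$$x_{b,i}=\frac{\Lambda}{4\eta}z+s\big(n^iw_{2b-1}+n^{-i}w_{2b}\big),$$
$$\theta^jz=0,\qquad\theta^jw_{2b-1}=-n^{-j_b}/s,\qquad\theta^jw_{2b}=-n^{j_b}/s.$$
Then $\theta_0x_{b,i}\in[-\Lambda-1/n,-\Lambda]$ and $\theta^jx_{b,i}=-n^{i-j_b}-n^{j_b-i}$.

In Case 2, define $\eta$ by $2\omega n\eta^2=(1-\epsilon)\Lambda$, and define $a$ by $\phi_*(-a)=1/m$. Set
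$$x_{1,i}=\frac{a^{i+1}}{4\epsilon\eta}z+\frac{a^{-i}}Mw_1,\qquad\theta^jz=-4\epsilon\eta\,a^{-j-1},\qquad\theta^jw_1=-Ma^j.$$
Then $\theta^jx_{1,i}=-a^{i-j}-a^{j-i}$, and $\theta_0x_{1,i}\in[-a^{N+2},-a]$ for large $n$. The definition of $\phi_*$ gives $1/\phi_*(-a^{N+2})\le m+\log(N+2)$.

In both cases the following hold uniformly in $b$, $i$ and $j$:

- $p_0(x_{b,i})=(1+o(1))/m$ and $p_0(z)=1/2-\eta+o(\eta)$.
- $p_{\theta^j}(x_{b,j_b})=\phi(-2)$, $p_{\theta^j}(x_{b,i})\le1/m$ for $i\ne j_b$, and $p_{\theta^j}(z)=1/2+o(\eta)$.
- $p_0$ and $p_{\theta^j}$ are at most $n^{-2}$ at the atoms of $\nu$ other than $z$.

Let $\mu_n$ be the mixture of $\nu$ and the uniform distribution on the points $x_{b,i}$, the latter with weight $r/\log n$. It is admissible.

*Step 2: a typical sample.* Consider the event on which all of the following hold:

- For each $b$, exactly one observation in the group $\{x_{b,i}\}_i$ has label 1, say at $x_{b,j_b}$.
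- No $x_{b,i}$ is observed twice, and at most $2rm$ observations fall on these points.
- The atoms of $\nu$ other than $z$ have only labels 0, and each $w_l$ is observed at least $\sqrt n$ times.
- The number $n_z$ of observations at $z$ satisfies $|n_z/n-\omega|\le(\log n)^{-1/2}$. Their mean label $\bar Y$ is within $(\log n)^{1/4}/\sqrt n=o(\eta)$ of $p_0(z)$.

The numbers of labels 1 in the $r$ groups converge to independent Poisson variables with mean 1. The other requirements hold with probability tending to one. So the event has probability $e^{-r}+o(1)$, and we work on it.

Let $\ell(\theta)$ be $\log L(p_\theta)$ minus a constant, chosen so that the observations at $z$ contribute $-n_z\mathrm{KL}(\bar Y,p_\theta(z))$. Here KL is the Kullback–Leibler divergence between Bernoulli laws. By Step 1,
$$\ell(\theta^j)\ge-2\omega n\eta^2-o(\Lambda).\tag{7}$$
By Pinsker's inequality, every $\theta$ satisfies
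$$\ell(\theta)\le\sum_b\log p_\theta(x_{b,j_b})-2n_z\big(\bar Y-p_\theta(z)\big)^2.\tag{8}$$

*Step 3: the maximizer.* We show that, for large $n$,
$$\theta z\le-4\epsilon\eta\quad\Longrightarrow\quad\ell(\theta)\le\ell(\theta^j)-1.\tag{9}$$
If some $\theta w_l>0$, then $\ell(\theta)\le-\sqrt n\log2$, and (9) follows from (7). Assume now that all $\theta w_l\le0$.

In Case 2, $\theta x_{1,j}\le-a$, so (8) gives $\ell(\theta)\le-\Lambda$. The right side of (7) is $-(1-\epsilon+o(1))\Lambda$, and (9) follows.

In Case 1, write $\theta z=-4\eta(1-\lambda)$ with $\lambda\le1-\epsilon$. Then
$$\log p_\theta(x_{b,j_b})\le\theta x_{b,j_b}\le-(1-\lambda)\Lambda.$$
For $\lambda\le0$, (8) gives $\ell(\theta)\le-r\Lambda$. For $0\le\lambda\le1-\epsilon$, we have $p_\theta(z)-\bar Y=\lambda\eta+o(\eta)$, and hence
$$\ell(\theta)\le-r\Lambda\Big(1-\lambda+\frac{\lambda^2}2\Big)+o(\Lambda)\le-\frac{r\Lambda}2(1+\epsilon^2)+o(\Lambda).$$
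The right side of (7) is $-r\Lambda/2-o(\Lambda)$, and again (9) follows.

A maximizer is a pointwise limit of functions $p_\theta$ whose likelihoods tend to the maximum. So (9) gives $\hat p(z)\ge\phi(-4\epsilon\eta)$, and therefore
$$\hat p(z)-p_0(z)\ge(1-\epsilon-o(1))\eta.$$
In both cases $(\omega\eta)^2\ge(1-\epsilon-o(1))\,\omega c_*\log n/n$, and $\mu_n\{z\}\to\omega$. It remains to take $\epsilon$ small enough. ■

**Lemma 12.** *Let $0<c<c_*$. There are a discrete distribution $\mu$ with $\mu\{0\}=0$, integers $n_l\to\infty$ and functions $p_{0,l}\in P(E)$ with the following property. Uniformly over sample sizes $n'$ with $|n'-n_l|\le n_l^{2/3}$, with probability at least $e^{-r}-o(1)$ under $(\mu,p_{0,l})$, every maximizer satisfies $d(p_{0,l},\hat p)\ge\epsilon_{n_l}(c)$.*

*Proof:* Fix $c'\in(c,c_*)$ and $\omega_0\in(c'/c_*,1)$. Start with $n_0=1$ and an admissible $\nu_0$ such that $\nu_0\{z\}>\omega_0$. Given $\nu_{l-1}$, apply Lemma 11 with $c'$ and some $n_l>n_{l-1}$, and call the resulting pair $(\nu_l,p_{0,l})$. Take $n_l$ so large that $\nu_l\{z\}>\omega_0$, the probability in the lemma is at least $e^{-r}-1/l$, and $r/\log n_l\le2^{-l}/n_{l-1}$.

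The distributions $\nu_l$ converge in total variation to a discrete $\mu$, whose distance from $\nu_l$ is at most $2^{-l}/n_l$. For $n'\le2n_l$, the laws of the sample under $(\mu,p_{0,l})$ and $(\nu_l,p_{0,l})$ are therefore at distance at most $2^{1-l}$. Since $\mu\{z\}/\nu_l\{z\}\to1$ and $c'>c$, the claim follows. ■

We combine these examples through direct sums. Suppose that $E\supset E_1\oplus\dots\oplus E_g$, and that $\mu$ is the average of distributions $\mu_b$ on $E_b\setminus\{0\}$. The restrictions of $\theta$ to the spaces $E_b$ can be chosen separately, so the supremum of the likelihood factorizes. Consequently, the restriction of $\hat p$ to $E_b$ is a maximizer for the observations in $E_b$. These subsamples are independent given their sizes, and $d(p_0,\hat p)$ is the average of the $g$ errors.

*Proof of Theorem 1(c):* Put $g=\lfloor k/2\rfloor$, and fix $c'\in(c/g,1/2)$. Take $g$ copies of the example from Lemma 12 in Case 2, with constant $c'$, and let $n=gn_l$. With probability tending to one, all subsample sizes are within $n_l^{2/3}$ of $n_l$. Hence, with probability at least $e^{-g}-o(1)$, all $g$ errors are at least $\epsilon_{n_l}(c')$. For large $l$ this exceeds $\epsilon_n(c)$. ■

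*Proof of Theorem 2(b):* Apply Lemma 12 in Case 1 on a subspace of dimension $2r+1$. ■

*Proof of Theorem 2(c):* The upper bound follows by integrating Theorem 1(a).

For the lower bound, first let $n\ge C_0k$, where $C_0$ is a large absolute constant. Put $g=\lfloor k/3\rfloor\ge k/5$ and $n_*=\lfloor n/g\rfloor$. Apply Lemma 11 in Case 1, with $r=1$, $\nu$ uniform on the basis, $c=1/13$ and $n_*$ in place of $n$. Take $g$ copies of the resulting example. By Chebyshev's inequality, each subsample size is within $n_*^{2/3}$ of $n_*$ with probability at least $1/2$. Therefore
$$\mathsf E\,d(p_0,\hat p)\ge\tfrac16\,\epsilon_{n_*}(1/13),$$
which has the required order.

If $k\le n<C_0k$, let $\mu$ be uniform on a basis of $E$, and let $p_0=1/2$. Each basis vector is observed exactly once with probability $(n/k)(1-1/k)^{n-1}\ge e^{-2C_0}$. In that case $\hat p$ equals 0 or 1 there. Hence $\mathsf E\,d(p_0,\hat p)\ge e^{-2C_0}/2$, while $k\log(en/k)/n\le1$. ■

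## VII. Discussion

The logarithm in Theorem 2(c) is caused by the estimator. To see this, apply the minimum distance method of Yatracos [13] (see also [7]). Put
$$T(p)=\sup_{\vartheta\in E'}\Big|\sum_i\operatorname{sign}(\vartheta X_i)\big(Y_i-p(X_i)\big)\Big|,$$
and choose $\tilde p\in P(E)$ with $T(\tilde p)\le\inf_{P(E)}T+1$. Since $\phi$ is increasing, $p_\theta-p_{\theta'}$ has the sign of $(\theta-\theta')x$. Passing to limits, we obtain, for every $p_0\in\bar P(E)$,
$$n\,d_n(p_0,\tilde p)\le T(\tilde p)+T(p_0)\le2T(p_0)+1.$$
Lemmas 1 and 2 now give $\mathsf E\,d(p_0,\tilde p)\le C\sqrt{k/n}$ for every link and every $\mu$. Thus, for the logistic link and $n\ge k\ge3$, maximum likelihood misses the minimax risk by a factor of order at least $\sqrt{\log(en/k)}$, although the model is correct.

Our upper bounds carry over to the classifiers $1_{\{\hat p>u\}}$. Their excess risk, the integral of $|p_0-u|$ over the set where they differ from $1_{\{p_0>u\}}$, is at most $d(p_0,\hat p)$. The lower bounds concern $\hat p$ only.

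Some questions remain. We have not treated values of $c$ equal to the thresholds. When the threshold is zero, our theorems give only the rate $o(\sqrt{\log n/n})$; for the logistic link with $k\le2$, the likelihood-ratio bounds of [5] give more. Finally, Theorem 1(b) bounds the threshold of every link, but we do not know its exact value for links such as the probit.
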